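# Hidden Convexity and Global Convergence of Orthogonal Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal weights help deep networks at initialization, and experiments suggest that keeping them orthogonal makes optimization more robust. Global guarantees for such training have so far concerned linear networks. We show that, in terms of the distributions of the neurons, the orthogonality constraint makes training a convex problem at every depth. We then prove that noisy Riemannian gradient flow on the weights exploits this convexity. For bounded smooth activations such as tanh, with a weak penalty against rank collapse, it comes within $\varepsilon$ of the global optimum in a time independent of the width. The optimum is taken over all networks of the same depth, of any widths, whose weights have spectral norm at most one. The result holds in the feature learning regime, for any smooth convex loss, and does not assume that the data can be interpolated. For ReLU networks we show that every sublevel set of the loss is connected once the width is quadratic in the sample size.

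## 1 Introduction

Orthogonal initialization lets signals and gradients pass through many layers, and it can greatly shorten training [1, 2]. Sokół and Park [3] related this effect to the largest eigenvalue of the Fisher information matrix. They also trained tanh networks on the Stiefel manifold, and found that these optimize well whether that eigenvalue is large or small. Local curvature therefore does not account for what is gained by maintaining orthogonality.

For linear networks, both orthogonal initialization [4] and orthogonally constrained training [5, 6] are well understood. For nonlinear networks there are analyses of the tangent kernel at an orthogonal initialization [7], splitting algorithms [8], and universal approximation theorems under spectral norm constraints [9, 10]. These do not show that gradient training finds the best network that the constraint allows.

Convergence theorems for unconstrained deep networks [11, 12, 13] do not answer this question either, since their target is interpolation. Under a norm constraint the optimal loss is in general not zero, and attaining it requires good features in every layer. With one hidden layer, such optima can be reached because the problem is convex in the distribution of the neurons [14, 15, 16]. For deep homogeneous networks, the general result is convergence to a KKT point of the margin problem [17]. Multilayer mean field theories [18, 19] use weights of order $1/N$ at width $N$, rather than the order $1/\sqrt N$ of a random orthogonal matrix.

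In this paper we prove that noisy Riemannian gradient flow, started from a random orthogonal initialization, satisfies

$$\frac1T\int_0^T\mathbb E\,\mathcal L(Y_t)\,dt\le\mathcal L^*+\varepsilon+C\Big(\frac1T+\frac1N\Big).$$

Here $\mathcal L^*$ is the optimum over all spectrally normalized networks of the given depth, and $C$ does not depend on the time $T$ or the width $N$. To our knowledge this is the first global convergence theorem for deep nonlinear networks trained on the Stiefel manifold.

The starting point is that an orthogonal layer preserves the Gram matrix of the data, which is a *linear* constraint on the neuron distributions of adjacent layers. The closest reformulation is that of Jacot et al. [20], who express weight decay through Gram matrices and obtain a partially convex problem. Fang et al. [19] obtain convexity in their scaling from a particular regularizer.

Convexity alone does not give convergence, because the neurons do not follow a closed dynamics: their motion depends on the full weight matrices. We avoid computing this motion. Instead we show that every law on the weights with small relative Fisher information is nearly optimal, unless its features have collapsed. This notion of approximate stationarity comes from the theory of sampling [21, 22].

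## 2 Background

### 2.1 Description of the network

Fix a depth $L\ge1$, inputs $x_1,\dots,x_n\in\mathbb R^d$, an output dimension $m$, a scale $\sigma>0$ and a map $b:\mathbb R^d\to\mathbb R^k$. For $N>d+n+m$ put $N_l=N+kl$. The weights $W=(W^1,\dots,W^{L+1})$ lie in $\mathcal M=\prod_{l=1}^{L+1}SO(N_l)$. Let $x^0\in\mathbb R^{N_1}$ be the input $x$ padded with zeros, and set

$$h^l=\sqrt{N_l}\,W^lx^{l-1},\qquad x^l=\Big(\frac{\sigma\,\phi(h^l)}{\sqrt{N_l}},\ b(x)\Big),\qquad \hat y=PW^{L+1}x^L,\tag{1}$$

where $1\le l\le L$ and $P$ selects the first $m$ coordinates.

The case $k=0$ is a network without biases. A constant $b$ turns the last column of each later weight matrix into a bias vector. Including $x$ in $b(x)$ adds skip connections from the input. The output has the feature learning scaling of [23].

We collect the $n$ samples as the columns of matrices $H^l$, $X^l$ and $Y\in\mathbb R^{m\times n}$, and write $G_l=X^{l\top}X^l$. The loss $\mathcal L(Y)$ is any smooth convex function.

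**Assumption 1.** The activation $\phi$ is smooth and nonconstant, and $\phi,\phi',\phi''$ are bounded. The functions $u\mapsto\phi(u\cdot x_i)$, $i=1,\dots,n$, are linearly independent on $\mathbb R^d$.

For tanh this holds whenever the inputs are nonzero and $x_i\ne\pm x_j$ for $i\neq j$ [24]. The assumption is in force everywhere except in Proposition 1.

**Definition (global optimum).** A *spectrally normalized network* follows (1) with arbitrary widths and rectangular matrices of spectral norm at most one. We write $\mathcal L^*$ for the infimum of the loss over all such networks of depth $L$.

### 2.2 Manifold optimization with noise

We give $\mathcal M$ the Frobenius metric and train the objective

$$\mathcal E(W)=\mathcal L(Y)+\sum_{l=1}^LR(G_l),\qquad\text{where } R=0\ \text{ or }\ R(G)=R_\delta(G):=\delta\operatorname{tr}(G+\delta^2I)^{-1}.$$

The penalty $R_\delta$ is convex, and it is of order $\delta$ unless $G$ is nearly singular. The weights start from Haar measure and follow

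$$dW_t=-\operatorname{grad}\mathcal E(W_t)\,dt+\sqrt{2/(\beta N)}\,dB_t,\tag{2}$$

where $B_t$ is Brownian motion on $\mathcal M$. In unit time the noise changes a typical weight by a fraction of order $\beta^{-1/2}$ of its size.

Let $\rho_t$ be the density of $W_t$ with respect to Haar measure. It is smooth and positive, and it solves $\partial_t\rho=\operatorname{div}(\rho\operatorname{grad}\mathcal E)+\Delta\rho/(\beta N)$. Define the free energy and the rescaled Fisher information relative to the Gibbs measure by

$$\mathcal F(\rho)=\mathbb E_\rho\mathcal E+\frac{\mathbb E_\rho\log\rho}{\beta N},\qquad \mathcal I(\rho)=\mathbb E_\rho\Big\|\operatorname{grad}\mathcal E+\frac{\operatorname{grad}\log\rho}{\beta N}\Big\|^2.$$

Integration by parts and the nonnegativity of relative entropy give

$$\frac{d}{dt}\mathcal F(\rho_t)=-\mathcal I(\rho_t),\qquad \mathcal F(\rho)\ge\mathbb E_\rho\mathcal E.\tag{3}$$

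## 3 Theoretical results: from Gram matrices to global optimality

Each row of $H^l$ lists the pre-activations of one neuron on the $n$ samples. Let $\mu_l$ be the empirical distribution of these rows, and put

$$\psi(h)=\sigma^2\phi(h)\phi(h)^\top+\big(b(x_i)\cdot b(x_j)\big)_{i,j},\qquad g=\sup_h\operatorname{tr}\psi(h).$$

Orthogonality of the weights gives

$$\int hh^\top d\mu_l=G_{l-1},\qquad G_l=\int\psi\,d\mu_l,\qquad Y^\top Y\preceq G_L.\tag{4}$$

These conditions define a convex set of tuples $(\mu_1,\dots,\mu_L,Y)$, whatever the activation and the depth. For homogeneous activations this has an exact consequence at finite width.

**Proposition 1 (no bad valleys).** Let $\phi$ be positively homogeneous of degree one, such as ReLU, and let $N\ge2n(n+1)+2m$. Then, at every depth, all sublevel sets of $\mathcal L$ on $\mathcal M$ are connected.

*Proof.* See Appendix A.1. ∎

To study the dynamics we describe networks of all widths in common, whitened coordinates.

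**Definition (states).** Put $n_1=d$, $n_l=n$ for $l\ge2$, and $S_0=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$. A *state* $s$ consists of probability measures $\nu_1,\dots,\nu_L$, with $\nu_l$ on $\mathbb R^{n_l}$ and $\int uu^\top d\nu_l\preceq I$, and a matrix $Z\in\mathbb R^{m\times n}$ with $Z^\top Z\preceq I$. It determines

$$G_l=\int\psi(S_{l-1}^\top u)\,d\nu_l(u),\qquad S_l=G_l^{1/2},\qquad Y=ZS_L,\tag{5}$$

and hence a value $\mathcal E(s)$. It is *$\lambda$-regular* if $G_l\succeq\lambda I$ for $1\le l\le L$, and *regular* if this holds for some $\lambda>0$.

Every spectrally normalized network has a state with the same $G_l$ and $Y$. Write $X^l=O_lS_l$ with $\|O_l\|\le1$, and put $Q_l=W^lO_{l-1}$. Then $\nu_l$ is the empirical distribution of the rows of $\sqrt{N_l}\,Q_l$, and $Z=PQ_{L+1}$. For $W\in\mathcal M$ we take $O_l$ with orthonormal columns, $O_0$ being the padding map, so that $\int uu^\top d\nu_l=I$. Every state has $\operatorname{tr}G_l\le g$ for $l\geq 1$ and $\|Y\|_F^2\le g$.

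For a regular state, let $C_l$ be the gradient of $\mathcal E$ with respect to $G_l$, with $\nu_{l+1},\dots,\nu_L$ and $Z$ held fixed. Explicitly, if a symmetric variation $\dot G$ of $G_l$ induces the variation $\dot S$ of $S_l$, then

$$\langle C_l,\dot G\rangle=\langle\nabla R(G_l),\dot G\rangle+\begin{cases}\int\langle C_{l+1},\psi'(S_lu)[\dot Su]\rangle\,d\nu_{l+1},&l<L,\\[2pt] \langle\nabla\mathcal L(Y),Z\dot S\rangle,&l=L.\end{cases}\tag{6}$$

For $1\le l\le L$ put

$$V_l(u)=\beta\langle C_l,\psi(S_{l-1}^\top u)\rangle,\qquad A_l=I-\int u\,\nabla V_l(u)^\top d\nu_l.$$

For the output layer put $D=\beta\nabla\mathcal L(Y)S_L$ and $A_{L+1}=I-D^\top Z$.

**Definition (residuals).** The *residuals* of a regular state are the numbers

$$r_{l,\xi}=\int\big[\operatorname{div}\xi-(\nabla V_l+A_lu)\cdot\xi\big]\,d\nu_l,\qquad r_B=-\langle B,\,D+ZA_{L+1}\rangle,$$

indexed by $1\le l\le L$ and $\xi\in C_c^\infty(\mathbb R^{n_l};\mathbb R^{n_l})$, and by $B\in\mathbb R^{m\times n}$. The state is *stationary* if they all vanish.

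Write $\mathcal H(\nu)=-\int\nu\log\nu$ for differential entropy. A *comparison state* is a regular state whose measures have finite entropy. The first lemma is where the convexity in (4) is used.

**Lemma 1 (stationary states are nearly optimal).** For each comparison state $s'$ there is $c'\ge0$, independent of $\beta$, $\lambda$ and $R$, such that every $\lambda$-regular stationary state $s$ satisfies

$$\mathcal E(s)\le\mathcal E(s')+\frac{c'}{\beta}+\frac{Lg}{2\beta\lambda}.\tag{7}$$

*Proof.* See Appendix A.2. ∎

**Lemma 2 (Fisher information controls the residuals).** Fix $\beta,\lambda,R$ and one residual $r$. There is $C$, independent of $N$, such that every smooth positive density $\rho$ on $\mathcal M$ satisfies

$$\mathbb E_\rho\big[r^2;\ W\text{ is }\lambda\text{-regular}\big]\le C\big(\mathcal I(\rho)+1/N\big).$$

*Proof.* See Appendix A.3. ∎

**Lemma 3 (finitely many residuals suffice).** Fix $\beta,\lambda,R$, a comparison state $s'$ and $\eta>0$. There are $\tau>0$ and finitely many residuals such that every $\lambda$-regular state on which they are at most $\tau$ in absolute value satisfies (7) up to an additive error $\eta$.

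*Proof.* See Appendix A.4. ∎

Lemmas 2 and 3 and Chebyshev's inequality give

$$\mathbb P_\rho\Big(W\text{ is }\lambda\text{-regular and }\mathcal E>\mathcal E(s')+\frac{c'}\beta+\frac{Lg}{2\beta\lambda}+\eta\Big)\le C\Big(\mathcal I(\rho)+\frac1N\Big),\tag{8}$$

with $C$ independent of $N$ and $\rho$.

**Theorem 1 (global convergence of orthogonal training).** For every $\varepsilon>0$ there are $\delta_0,c>0$ for which the following statements hold, with constants $C$ independent of $N$ and $T$.

**(a)** If $R=R_\delta$ with $0<\delta\le\delta_0$ and $\beta\ge\delta^{-3}$, then for all $N$ and $T>0$,

$$\frac1T\int_0^T\mathbb E\,\mathcal L(Y_t)\,dt\le\mathcal L^*+\varepsilon+C\Big(\frac1T+\frac1N\Big).\tag{9}$$

**(b)** If $R=0$, $0<\lambda\le1$ and $\beta\ge c/\lambda$, then for all $N$ and $T>0$,

$$\frac1T\int_0^T\mathbb P\big(W_t\text{ is }\lambda\text{-regular and }\mathcal L(Y_t)>\mathcal L^*+\varepsilon\big)\,dt\le C\Big(\frac1T+\frac1N\Big).$$

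In particular, if $b(x_1),\dots,b(x_n)$ are linearly independent, then (9) holds without any penalty for every sufficiently large $\beta$.

*Proof.* First note that a state whose measures have positive densities is regular. Assumption 1 gives $G_1\succ0$. If $G_{l-1}\succ0$, then $h=S_{l-1}u$ has full support in $\mathbb R^n$. The functions $h\mapsto\phi(h_i)$ are linearly independent because $\phi$ is nonconstant, so $G_l\succ0$.

Take the state of a spectrally normalized network with loss below $\mathcal L^*+\varepsilon/4$. Replace each $\nu_l$ by the law of $\sqrt{1-\theta}\,u+\sqrt\theta\,z$, where $u\sim\nu_l$ and $z$ is an independent standard Gaussian. The result is a comparison state. By (5), its output tends to the original output as $\theta\to0$. We may thus fix a comparison state $s'$ with $\mathcal L(Y')\le\mathcal L^*+\varepsilon/4$. Set $\eta=\varepsilon/4$, and let $\omega$ be the oscillation of $\mathcal L$ on the ball $\|Y\|_F^2\le g$.

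(a) Under Haar measure, given the earlier layers, $\sqrt{N_l}\,Q_l$ has the law of $\Gamma(\Gamma^\top\Gamma/N_l)^{-1/2}$ for a standard Gaussian matrix $\Gamma$. Hence, as $N\to\infty$, each $\nu_l$ tends weakly in probability to the standard Gaussian. Each $G_l$ therefore tends in probability to a matrix $\bar G_l\succ0$.

Choose $\delta_0$ so that every $\delta\le\delta_0$ satisfies

$$\delta\sum_l\operatorname{tr}\bar G_l^{-1}\le\frac12,\qquad \delta\sum_l\operatorname{tr}(G_l')^{-1}+\delta^3c'+\frac{\delta Lg}2\le\frac\varepsilon4,\qquad 2\delta\omega(\omega+1)\le\frac\varepsilon4.$$

Since $R_\delta$ is bounded and continuous, the expected initial penalty is at most $1$ for all $N\ge N_0(\delta)$. Smaller widths are covered by enlarging $C$, because $\mathcal L-\mathcal L^*\le\omega$. For $N\ge N_0$, (3) gives

$$\int_0^\infty\mathcal I(\rho_t)\,dt\le\omega+1,\qquad \mathbb E_{\rho_t}\sum_lR_\delta(G_l)\le\omega+1\quad\text{for all }t.$$

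If $W$ is not $\delta^2$-regular, its penalty is at least $1/(2\delta)$. At any time this event has probability at most $2\delta(\omega+1)$.

Apply (8) with $\lambda=\delta^2$. The threshold there is at most $\mathcal L^*+3\varepsilon/4$, and $\mathcal L\le\mathcal E$. Therefore

$$\mathbb E\,\mathcal L(Y_t)-\mathcal L^*\le\frac{3\varepsilon}4+2\delta\omega(\omega+1)+\omega C\Big(\mathcal I(\rho_t)+\frac1N\Big).$$

Averaging over $[0,T]$ proves (9).

(b) Take $c=(4c'+2Lg)/\varepsilon$. The threshold in (8) is again at most $\mathcal L^*+3\varepsilon/4$, and now $\int_0^\infty\mathcal I(\rho_t)\,dt\le\omega$. Average (8) over time. For the last claim, every $G_l$ with $l\ge1$ dominates the Gram matrix of the vectors $b(x_i)$. If these are independent, all weights are $\lambda$-regular for one fixed $\lambda>0$. ∎

**Corollary 1 (maximum margin).** Let $m=1$ and $y_i\in\{\pm1\}$. Let $\gamma^*$ be the supremum of $\min_iy_i\hat y(x_i)$ over spectrally normalized networks of depth $L$. Train as in Theorem 1(a) with $\mathcal L(Y)=\kappa^{-1}\log\sum_ie^{-\kappa y_iY_i}$, where $\kappa>0$. Then the expected margin, averaged over $[0,T]$, is at least

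$$\gamma^*-\varepsilon-\frac{\log n}{\kappa}-C\Big(\frac1T+\frac1N\Big).$$

*Proof.* Use (9) and $0\le\mathcal L(Y)+\min_iy_iY_i\le\kappa^{-1}\log n$. ∎

## 4 Discussion

Maintaining orthogonality has a benefit that is separate from local curvature. It makes the layers interact through linear constraints, so the convexity familiar from one hidden layer persists at every depth. Theorem 1 needs neither criticality nor an isometric Jacobian, which is consistent with the robustness observed in [3]. It also shows that, at large width, exact orthogonality costs nothing compared with a bound on the spectral norms.

The theorem cannot be explained by the initial features. Take tanh, $L=1$, $k=0$, and the two inputs $(a,\pm1)$ with labels $\pm1$. A single neuron reading the second coordinate has margin $\sigma\tanh1$. At a wide orthogonal initialization, the squared distance between the two feature vectors tends to

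$$\sigma^2\,\mathbb E\big[\tanh(au_1+u_2)-\tanh(au_1-u_2)\big]^2,$$

where $u$ is standard Gaussian. This vanishes as $a\to\infty$. Frozen features thus give an arbitrarily small margin, while Corollary 1 gives nearly $\sigma\tanh 1$ or better.

The result has limits. It concerns continuous time and a time average, and the scale $\sigma$ is fixed, whereas [3] also trains it. The constant $C$ depends on the data, the depth and the training parameters, and it is not explicit because Lemma 3 uses compactness. Even with one hidden layer, the general known bounds are exponential in $\beta$ [15]. Finally, part (b) identifies rank collapse as the only possible obstruction to unpenalized training. We do not know whether it actually obstructs training from Haar initialization.

## References

1. A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR 2014.
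2. J. Pennington, S. Schoenholz, S. Ganguli. Resurrecting the sigmoid in deep learning through dynamical isometry. NeurIPS 2017.
3. P. A. Sokół, I. M. Park. Information geometry of orthogonal initializations and training. arXiv:1810.03785.
4. W. Hu, L. Xiao, J. Pennington. Provable benefit of orthogonal initialization in optimizing deep linear networks. ICLR 2020.
5. P. Ablin. Deep orthogonal linear networks are shallow. arXiv:2011.13831.
6. Z. Qin, X. Tan, Z. Zhu. Convergence analysis for learning orthonormal deep linear neural networks. arXiv:2311.14658.
7. W. Huang, W. Du, R. Y. D. Xu. On the neural tangent kernel of deep networks with orthogonal initialization. arXiv:2004.05867.
8. J. Wang, R. Y. D. Xu. Splitting and alternating minimization methods for training orthogonal deep feedforward networks. arXiv:2611.14855.
9. A. Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762.
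10. D. Murari, T. Furuya, C.-B. Schönlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560.
11. S. Du, J. Lee, H. Li, L. Wang, X. Zhai. Gradient descent finds global minima of deep neural networks. ICML 2019.
12. Z. Chen, G. Yang, Q. Zhao, Q. Gu. Global convergence and rich feature learning in $L$-layer infinite-width neural networks under $\mu$P parametrization. ICML 2025.
13. M. Tsipory, O. Gaash, I. Harel, N. Srebro, D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775.
14. S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS 2018.
15. L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. TMLR 2022.
16. L. Chizat, F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. COLT 2020.
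17. K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR 2020.
18. P.-M. Nguyen, H. T. Pham. A rigorous framework for the mean field limit of multilayer neural networks. Mathematical Statistics and Learning, 2023.
19. C. Fang, Y. Gu, W. Zhang, T. Zhang. Convex formulation of overparameterized deep neural networks. IEEE Trans. Information Theory, 2022.
20. A. Jacot, E. Golikov, C. Hongler, F. Gabriel. Feature learning in $L_2$-regularized DNNs: attraction/repulsion and sparsity. NeurIPS 2022.
21. K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, S. Zhang. Towards a theory of non-log-concave sampling. COLT 2022.
22. K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. X. Wu. Locally stationary distributions. FOCS 2024.
23. G. Yang, E. Hu. Tensor Programs IV: feature learning in infinite-width neural networks. ICML 2021.
24. H. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. Neural Networks, 1992.
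25. L. Venturi, A. Bandeira, J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. JMLR 2019.

## Appendix

### A.1 Connected sublevel sets (Proposition 1)

We thin each layer by Carathéodory's theorem, as in [20], and then run two networks side by side. See [25] for valleys with one hidden layer, and [10] for parallel composition under norm constraints.

Put $M_l=W^lX^{l-1}$. By homogeneity, $X^l$ consists of $\sigma\phi(M_l)$ and the fixed rows coming from $b$. The output $Y$ consists of the first $m$ rows of $M_{L+1}$.

Let $\mathcal T$ be the set of tuples $(M_1,\dots,M_{L+1})$ with $M_l^\top M_l=G_{l-1}$, where $G_l$ is computed from $M_l$. Since $N_l>n$, the continuous map $\mathcal M\to\mathcal T$ is onto. Each fibre is a product of cosets of groups $SO(N_l-\operatorname{rank}G_{l-1})$, and is therefore connected. As $\mathcal M$ is compact, closed connected sets have connected preimages. It suffices to join two points of a sublevel set in $\mathcal T$.

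Let $p=n(n+1)$. The constraints see the rows $t_a$ of a hidden layer only through the pair

$$\Big(\sum_at_at_a^\top,\ \sum_a\phi(t_a)\phi(t_a)^\top\Big)\in\mathbb R^p.$$

Replacing $t_a$ by $\sqrt{c_a}\,t_a$ makes this pair linear in $c\ge0$. By Carathéodory's theorem for cones, some $c$ with at most $p$ nonzero entries gives the same pair as $c=(1,\dots,1)$. So does every point of the segment between them. Thin all hidden layers in this way, and also the rows of $M_{L+1}$ below the first $m$.

A row $t$ can be moved to an empty position along $(t\cos\theta,t\sin\theta)$, $0\le\theta\le\pi/2$, which also preserves the pair. None of these moves changes $Y$. We may therefore assume that two given tuples $M,M'$ occupy disjoint rows, apart from the output rows, and that $m$ further rows of the last layer are empty in both.

For $0\le\theta\le1$, use $\sqrt{1-\theta}\,M_l+\sqrt\theta\,M_l'$ on the occupied rows other than the output rows. Put $Y_\theta=(1-\theta)Y+\theta Y'$ in the output rows and $\sqrt{\theta(1-\theta)}\,(Y-Y')$ in the $m$ empty rows. Since

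$$Y_\theta^\top Y_\theta+\theta(1-\theta)(Y-Y')^\top(Y-Y')=(1-\theta)Y^\top Y+\theta Y'^\top Y',$$

every Gram matrix is affine in $\theta$, and the path lies in $\mathcal T$. It stays in the sublevel set by convexity of $\mathcal L$. ∎

### A.2 Stationary states (Lemma 1)

**Step 1: the hidden layers are Gibbs measures.** The vanishing of all $r_{l,\xi}$ says that the measure $p=e^{V_l}\nu_l$ satisfies $\nabla p=-(A_lu)\,p$ as a distribution. Equality of mixed derivatives gives $(A_l-A_l^\top)p=0$, so $A_l$ is symmetric. Then $e^{u^\top A_lu/2}p$ has zero gradient, and

$$\nu_l(du)\propto\exp\big(-V_l(u)-\tfrac12u^\top A_lu\big)\,du.\tag{10}$$

Since $V_l$ is bounded and $\nu_l$ is finite, $A_l\succ0$. Integration by parts gives

$$I=\int u(\nabla V_l+A_lu)^\top d\nu_l=I-A_l+\Big(\int uu^\top d\nu_l\Big)A_l.$$

Hence $\int uu^\top d\nu_l=I$.

**Step 2: the output layer.** Write $A=A_{L+1}$ and $\Pi=Z^\top Z$. Stationarity gives $D=-ZA$, so $A=I+A^\top\Pi$. Substituting the transpose of this identity into itself yields

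$$A-\Pi A\Pi=I+\Pi.$$

A unit eigenvector of $\Pi$ with eigenvalue $1$ would give $0=2$. Thus $\|\Pi\|<1$, and the equation has the unique solution $A=(I-\Pi)^{-1}\succ0$.

**Step 3: backpropagation.** Multiply the last term of (6) by $\beta$. For $l<L$ it becomes

$$\int\nabla V_{l+1}\cdot(S_l^{-1}\dot Su)\,d\nu_{l+1}=\operatorname{tr}\big[S_l^{-1}\dot S(I-A_{l+1})\big].$$

For $l=L$ it becomes $\operatorname{tr}[(I-A_{L+1})\dot SS_L^{-1}]$. Each $A_{l+1}$ is symmetric, and $S_l^{-1}\dot S+\dot SS_l^{-1}=S_l^{-1}\dot GS_l^{-1}$. Therefore

$$\beta C_l=\beta\nabla R(G_l)+\tfrac12S_l^{-1}(I-A_{l+1})S_l^{-1}.\tag{11}$$

**Step 4: comparison within a layer.** Primes refer to $s'$. Put

$$K_0=I,\qquad K_l=S_l^{-1}G_l'S_l^{-1}\ \ (l\geq1),\qquad a_l=\tfrac12\operatorname{tr}\big[A_{l+1}(K_l-I)\big],$$

so that $a_0=0$. Let $\tilde\nu_1=\nu_1'$. For $l\ge2$ let $\tilde\nu_l$ be the image of $\nu_l'$ under $S_{l-1}^{-1}S_{l-1}'$. Then

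$$\int V_l\,d\tilde\nu_l=\beta\langle C_l,G_l'\rangle,\qquad\int uu^\top d\tilde\nu_l\preceq K_{l-1},\qquad\mathcal H(\tilde\nu_l)=\mathcal H(\nu_l')+\tfrac12\log\det K_{l-1}.$$

By (10), $\nu_l$ minimizes $\int(V_l+\frac12u^\top A_lu)\,d\nu-\mathcal H(\nu)$. Compare it with $\tilde\nu_l$ and use $A_l\succ0$:

$$\beta\langle C_l,G_l'-G_l\rangle\ge-a_{l-1}+\mathcal H(\tilde\nu_l)-\mathcal H(\nu_l).$$

Inserting (11) gives

$$\beta\langle\nabla R(G_l),G_l'-G_l\rangle\ge a_l-a_{l-1}-\tfrac12\operatorname{tr}(K_l-I)+\mathcal H(\tilde\nu_l)-\mathcal H(\nu_l).\tag{12}$$

For the output put $\tilde Z=Y'S_L^{-1}$, so that $\tilde Z^\top\tilde Z\preceq K_L$. Step 2 and convexity of $Z\mapsto\frac12\operatorname{tr}(ZAZ^\top)$, with $A$ fixed, give

$$\beta\langle\nabla\mathcal L(Y),Y'-Y\rangle=-\langle ZA,\tilde Z-Z\rangle\ge-\tfrac12\operatorname{tr}\big[A(K_L-\Pi)\big]=-a_L-\frac n2.\tag{13}$$

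**Step 5: summation.** Add (12) for $l=1,\dots,L$ to (13). All the $a_l$ cancel. By convexity of $\mathcal L$ and $R$, the left side is at most $\beta(\mathcal E(s')-\mathcal E(s))$. Hence

$$\beta\big(\mathcal E(s)-\mathcal E(s')\big)\le\frac12\sum_{l=1}^L\operatorname{tr}K_l+\sum_{l=1}^L\big(\mathcal H(\nu_l)-\mathcal H(\nu_l')\big)-\frac12\sum_{l=1}^{L-1}\log\det K_l.$$

We have $\operatorname{tr}K_l\le g/\lambda$ and $-\log\det K_l\le n\log g-\log\det G_l'$. The Gaussian maximizes entropy for given second moments, so $\mathcal H(\nu_l)\le\frac{n_l}2\log(2\pi e)$. This proves (7) with

$$c'=\sum_{l=1}^L\Big(\frac{n_l}2\log(2\pi e)-\mathcal H(\nu_l')\Big)+\frac12\sum_{l=1}^{L-1}\big(n\log g-\log\det G_l'\big).\qquad∎$$

### A.3 Integration by parts on the orthogonal group (Lemma 2)

We construct a vector field $v$ that moves the whitened neurons of one layer and leaves those of every other layer fixed. Let $\chi\in[0,1]$ be a smooth function of $(G_1,\dots,G_L)$ that equals $1$ on $\lambda$-regular states and is supported on $\lambda/2$-regular ones. All bounds below hold on its support, with constants independent of $N$. Dots denote derivatives along $v$.

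**The field.** Let $l\le L+1$ be the layer of the residual, and write $Q=Q_l$. For $r=r_{l,\xi}$, let $u_a$ be the rows of $\sqrt{N_l}\,Q$, and let $\Xi$ have rows $\xi(u_a)/\sqrt{N_l}$. For $r=r_B$, let $\Xi=P^\top B$. In both cases $\|\Xi\|_F\le C$. Set

$$\dot W^j=0\ \ (j<l),\qquad\dot W^l=\Omega W^l,\qquad\Omega=\Xi Q^\top-Q\Xi^\top.$$

Then $\dot Q=\Xi-Q\Xi^\top Q$. In the two cases this reads

$$\dot u_a=\xi(u_a)-\Big(\int u\,\xi^\top d\nu_l\Big)u_a,\qquad\dot Z=B-ZB^\top Z.\tag{14}$$

For $j=l+1,\dots,L+1$ in turn, write $O=O_{j-1}=X^{j-1}S_{j-1}^{-1}$. Its derivative is already determined by the earlier components of $v$. Set

$$\dot W^j=-W^j\Theta_j,\qquad\Theta_j=\dot OO^\top-O\dot O^\top-O(O^\top\dot O)O^\top.$$

Since $O^\top\dot O$ is skew, $\Theta_j$ is skew and $\Theta_jO=\dot O$. Thus $\dot Q_j=0$ for every $j\ne l$.

**Its size.** We have $\|\Omega\|_F\le C$. Since $H^j=\sqrt{N_j}\,Q_jS_{j-1}$,

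$$\|\dot X^j\|_F\le\sigma\|\phi'\|_\infty\,\|\dot Q_jS_{j-1}+Q_j\dot S_{j-1}\|_F.$$

The eigenvalues of $G_j$ lie in $[\lambda/2,g]$. Induction on $j$ therefore bounds $\dot X^j,\dot G_j,\dot S_j,\dot O_j$ and $\Theta_j$ in Frobenius norm. Hence $\|v\|\le C$.

**Its divergence.** For $j>l$, the matrix $\Theta_j$ depends only on $W^1,\dots,W^{j-1}$. The $j$th component of $v$ is then an invariant field on $SO(N_j)$ and contributes no divergence.

For the $l$th component, let $\partial_{ab}$ be the derivative along the rotation generated by $e_ae_b^\top-e_be_a^\top$, acting on the left of $W^l$. These rotations preserve Haar measure, so $\operatorname{div}v=\sum_{a<b}\partial_{ab}\Omega_{ab}$.

In a hidden layer, $\partial_{ab}u_a=u_b$, $\partial_{ab}u_b=-u_a$ and $N_l\Omega_{ab}=\xi(u_a)\cdot u_b-u_a\cdot\xi(u_b)$. Using $\sum_bu_bu_b^\top=N_lI$ and the compact support of $\xi$, we obtain

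$$\operatorname{div}v=\frac1{N_l}\sum_{a\ne b}\big[u_b^\top\nabla\xi(u_a)u_b-\xi(u_a)\cdot u_a\big]=N_l\int(\operatorname{div}\xi-u\cdot\xi)\,d\nu_l+O(1).$$

In the output layer the same computation gives $\operatorname{div}v=-(N_{L+1}-1)\langle B,Z\rangle$.

**Its effect on the objective.** Only $\nu_l$, or only $Z$, moves. By (14), in the two cases,

$$\beta\dot{\mathcal E}=\int\big(\nabla V_l-(I-A_l)u\big)\cdot\xi\,d\nu_l,\qquad\beta\dot{\mathcal E}=\langle B,D-ZD^\top Z\rangle.$$

In both cases it follows that

$$N^{-1}\operatorname{div}v-\beta\dot{\mathcal E}=r+O(1/N).\tag{15}$$

**Conclusion.** By (6), $r$ is a fixed smooth function of the $G_j$, of $Z$, and of finitely many integrals against the $\nu_j$. Because $\phi,\phi',\phi''$ are bounded and $|\dot u_a|\le C(1+|u_a|)$, these integrands and their derivatives along $v$ are bounded by $C(1+|u|^2)$. The second moments of the $\nu_j$ are fixed. Hence $r$ and the derivative of $\chi^2r$ along $v$ are bounded.

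The field $w=\chi^2r\,v$ extends by zero to a smooth field on $\mathcal M$. By (15), integration by parts and the Cauchy–Schwarz inequality,

$$\begin{aligned}\mathbb E_\rho[\chi^2r^2]&\le\mathbb E_\rho\big[N^{-1}\operatorname{div}w-\beta\langle\operatorname{grad}\mathcal E,w\rangle\big]+C/N\\&=-\beta\,\mathbb E_\rho\Big\langle\operatorname{grad}\mathcal E+\frac{\operatorname{grad}\log\rho}{\beta N},\,w\Big\rangle+C/N\\&\le C\sqrt{\mathcal I(\rho)\,\mathbb E_\rho[\chi^2r^2]}+C/N.\end{aligned}$$

Thus $\mathbb E_\rho[\chi^2r^2]\le C(\mathcal I(\rho)+1/N)$. ∎

### A.4 Reduction to finitely many residuals (Lemma 3)

For each layer choose countably many test fields such that every field in $C_c^\infty$ is a $C^1$ limit of chosen ones supported in a common ball. List the corresponding residuals, together with $r_B$ for a basis of matrices $B$, as $r^{(1)},r^{(2)},\dots$.

Suppose the lemma fails. Then there are $\lambda$-regular states $s_j$ that exceed the bound (7) by more than $\eta$ and satisfy $|r^{(i)}(s_j)|\le1/j$ for $i\le j$. Second moments are bounded, so along a subsequence all the measures converge weakly and the matrices $Z$ converge. By Fatou's lemma the limit $s$ is a state.

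Bounded second moments also imply that $\int f_j\,d\nu_{l,j}\to\int f\,d\nu_l$ whenever continuous functions $f_j$ converge locally uniformly to $f$ and $|f_j(u)|\le C(1+|u|)$. Applying this forward through (5) shows that $G_l,S_l,Y$ and $\mathcal E$ converge to their values at $s$. In particular $s$ is $\lambda$-regular. Applying it backward through (6) gives convergence of $C_l$, and then of $V_l,A_l,D$ and every residual.

All the listed residuals therefore vanish at $s$, and by density $s$ is stationary. It exceeds the bound (7) by at least $\eta$, which contradicts Lemma 1. ∎
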